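# The Price of Not Knowing the Information Network in Utility Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider resource allocation games with $n$ agents and a nondecreasing concave basis function, in which communication failures determine who observes whom. Singh, Wesley and Brown derived the utility design with optimal Price of Anarchy (PoA) for a known network. They also observed numerically that the design for full information remains near optimal after certain failures. We determine how much of the optimal PoA must be given up when the network is unknown, in the worst case over networks and basis functions and up to logarithmic factors. Any design fixed in advance that is optimal under full information can lose a factor of order $n^{1/2}$. The best design fixed in advance loses $n^{1/5}$, and a closed-form square-root mechanism attains this. If links may fail in one direction, the loss remains $n^{1/5}$ even when each agent redesigns its utility using the entire part of the network from which information can reach it. If links always fail in both directions, such redesign reduces the loss to $n^{1/8}$ and no further, and a view of logarithmic radius suffices.

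## I. Introduction

Teams of robots, sensors or vehicles are often coordinated by giving each agent a local utility function and letting the agents reach an equilibrium. The quality of such a design is measured by the Price of Anarchy (PoA), the worst ratio of the system objective at equilibrium to its optimal value. When every agent observes every other, optimal designs are well understood. For example, [1] attains $1-1/e$ for set covering, [2] gives a linear program (LP) for general resource allocation problems, and [3] gives tractable near-optimal designs for concave objectives.

Jamming or equipment failure may leave an agent with only a partial view. In this setting, [4] analyses blind and isolated agents, and [5] bounds the PoA on general information graphs. Further, [6] and [7] let agents modify their own utilities after a failure. In particular, [6] shows that in general potential games a single failure can cause arbitrarily poor outcomes.

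The closest work is that of Singh, Wesley and Brown [8], whose LP derives the optimal design for any *known* network. For the basis function $w(j)=\sqrt j$, they find numerically that the full-information design stays near optimal when agents become blind or isolated, and they ask for theoretical robustness guarantees. The sequel [9] proves exact robustness for supermodular objectives. For set covering, it proves that marginal contribution is optimal on several families of networks. For general submodular objectives its evidence of robustness is numerical. We know of no earlier lower bound on the loss in this case.

In this work, we compare a design made without knowledge of the network to the optimum of [8] for the network that is realized. We call the worst ratio of the two PoAs the *loss*. For the class of nondecreasing concave basis functions, the table gives the smallest loss that can be guaranteed, up to logarithmic factors.

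| Design | Symmetric networks | All networks |
|---|---|---|
| Fixed in advance, with full-information PoA at least $1/2$ | $n^{1/2}$ | $n^{1/2}$ |
| Fixed in advance | $n^{1/5}$ | $n^{1/5}$ |
| Repaired by the agents after the failure | $n^{1/8}$ | $n^{1/5}$ |

Our contributions are as follows: (i) we show that a fixed design with full-information PoA at least $1/\gamma$ can be forced to lose $\sqrt{n/\gamma^3}$, up to a logarithmic factor; (ii) we give closed-form mechanisms that match this trade-off for $\gamma\le (n/\log n)^{1/5}$; and (iii) we derive the best possible exponent for agents that repair their own utilities, on both classes of networks.

The lower bounds use the basis functions $\min\{j,k\}$ with $k$ growing with $n$, and they are asymptotic. Thus they do not contradict the experiments of [8], [9]. They show that the robustness observed there does not extend to all submodular objectives and networks.

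## II. Problem Description

Let $N=[n]$, $n\ge2$, be the set of agents, and let $\mathcal R$ be a finite set of resources with values $v_r\ge0$. Agent $i$ chooses $a_i\in\mathcal A_i\subseteq2^{\mathcal R}$. With $S_r(\mathbf a)=\{i:r\in a_i\}$, the system objective is
$$W(\mathbf a)=\sum_{r\in\mathcal R}v_r\,w(|S_r(\mathbf a)|).$$

Throughout, the *basis function* $w$ is nondecreasing and concave, with $w(0)=0$ and $w(1)=1$. We interpolate $w$ linearly and set $w(x)=w(n)$ for $x>n$. Then $w$ is subadditive, and $\bar w(x):=w(x)/x$ is nonincreasing and at most $1$. Let $w_k(x):=\min\{x,k\}$ and $\ell:=1+\ln n$.

### A. Information Networks and Price of Anarchy

A network $\mathcal N$ specifies the set $\mathcal N_i\ni i$ of agents that agent $i$ observes. It is *symmetric* if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$. The complete network is denoted by $\mathcal K$. For $S\subseteq N$, let
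$$d_i(S):=|(\mathcal N_i\cap S)\setminus\{i\}|.$$
A *design* $f$ assigns a mechanism $f_i:\{0,\dots,n-1\}\to\mathbb R$ to each agent, which generates the utility
$$U_i(\mathbf a)=\sum_{r\in a_i}v_r\,f_i\big(d_i(S_r(\mathbf a))\big).$$
We count only the other agents, so our $f_i(d)$ is the $f_i(d+1)$ of [8].

The PoA is the infimum of $W(\mathbf a^{\rm ne})/\max W$ over all resources, values and action sets with $\max W>0$, and over all pure Nash equilibria $\mathbf a^{\rm ne}$. Let $\mu(f,\mathcal N)\in[1,\infty]$ be its reciprocal, and let $\mu^*(\mathcal N):=\min_f\mu(f,\mathcal N)$.

We use Theorems 2 and 3 of [8], with every agent in its own class. They state that this minimum is attained, and that $\mu(f,\mathcal N)\le\beta$ if and only if there are multipliers $\lambda_i\ge0$ such that, for all $S,T\subseteq N$,
$$w(|T|)+\sum_{i\in S\setminus T}\lambda_if_i(d_i(S))-\sum_{i\in T\setminus S}\lambda_if_i(d_i(S))\le\beta\,w(|S|).\tag{1}$$

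### B. Fixed Designs, Repair Rules and Loss

A *fixed design* depends only on $n$ and $w$. It may treat agents differently, and its mechanisms may be negative or non-monotone.

An agent might instead learn about the network after the failure. The *upstream network* of $i$ consists of the smallest set $V\ni i$ with $\mathcal N_j\subseteq V$ for all $j\in V$, together with the sets $(\mathcal N_j)_{j\in V}$. Messages sent along surviving links can reach $i$ only from $V$. In a symmetric network, $V$ is the connected component of $i$.

**Definition 1.** A *repair rule* determines each $f_i$ as an arbitrary function of $n$, $w$, $i$ and the upstream network of $i$. The *loss* of a fixed design or repair rule is
$$L(f):=\max_{\mathcal N}\frac{\mu(f,\mathcal N)}{\mu^*(\mathcal N)}.$$
The loss $L^{\rm sym}(f)$ is the same maximum over symmetric networks.

Every fixed design is a repair rule. All asymptotic notation below hides absolute constants.

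## III. Fixed Designs

Our first result (proof in Appendix) shows that good performance under full information conflicts with robustness.

**Theorem 1 (Lower bound for fixed designs).** *Let $n$ be sufficiently large, let $1\le\gamma\le\sqrt n$, and let $w=w_k$ with $k=\lceil\sqrt{12\gamma n\ln n}\,\rceil$. Every fixed design with $\mu(f,\mathcal K)\le\gamma$ satisfies*
$$L^{\rm sym}(f)\ge\frac1{672}\sqrt{\frac{n}{\gamma^3\ln n}}.$$

Marginal contribution guarantees $\mu^*(\mathcal K)\le2$; this is also the case $\gamma=1$ of Theorem 2 below. Taking $\gamma=2$ in Theorem 1 thus shows that **every design that is optimal under full information has loss $\Omega(\sqrt{n/\log n})$** for the corresponding $w_k$.

Next take $\gamma=(n/\ln n)^{1/5}$. A fixed design either loses $\gamma/2$ on $\mathcal K$ or is covered by the theorem. Hence, for the corresponding $w_k$, **every fixed design has loss $\Omega((n/\log n)^{1/5})$**, already on symmetric networks.

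### A. The Square-Root Mechanism

For a positive integer $\gamma$, define
$$u(d):=w(\gamma d+1)-w(\gamma d),\qquad f^\gamma(d):=\min\left\{u(d),\ \sqrt{\frac{u(d)}{\min\{d+1,\gamma^2\}}}\right\}.\tag{2}$$
For $\gamma=1$ this is marginal contribution.

**Theorem 2 (Upper bound for fixed designs).** *For every nondecreasing concave $w$ and positive integer $\gamma$, the design that assigns $f^\gamma$ to all agents satisfies*
$$\mu(f^\gamma,\mathcal K)\le2\gamma\qquad\text{and}\qquad L(f^\gamma)\le38\gamma\ell+8\sqrt{n\ell/\gamma^3}.$$
*In particular, $\gamma=\lceil(n/\ell)^{1/5}\rceil$ gives $L(f^\gamma)=O(n^{1/5}\log^{4/5}n)$.*

For $\gamma\le(n/\ln n)^{1/5}$, the bounds of Theorems 1 and 2 differ by a factor $O(\log n)$.

The proof (in Appendix) relies on the fact that rescaling one agent's utility changes no equilibrium. The multipliers in (1) may therefore depend on the network, although the mechanism does not. The slow decay in (2) allows a suitable multiple of $f^\gamma$ to stand in for the agent's optimal mechanism, whatever the network turns out to be.

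**Remark 1.** Some instances have no pure equilibrium [8]. However, we prove all upper bounds through (1). Summing (1) over the resources gives, for every $\mathbf a$,
$$W(\mathbf a^{\rm opt})+\sum_i\lambda_i\big[U_i(\mathbf a)-U_i(a_i^{\rm opt},\mathbf a_{-i})\big]\le\beta W(\mathbf a).$$
By the smoothness argument of [10], our guarantees also hold in expectation for coarse correlated equilibria, which always exist.

## IV. Repair on Arbitrary Networks

One may hope that agents can avoid this loss by exploring the network and solving the LP of [8] again. With one-way failures, no form of repair improves the exponent (proof in Appendix).

**Theorem 3 (Lower bound for repair).** *For every sufficiently large $n$ there is a $k$ such that, for $w=w_k$, every repair rule satisfies $L(f)=\Omega((n/\log n)^{1/5})$.*

Thus a fixed square-root mechanism is within $O(\log n)$ of the best repair rule, in the worst case over $w$. The obstacle is that an agent cannot tell how many others observe the same agents as it does.

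## V. Repair on Symmetric Networks

In a symmetric network that obstacle disappears. An agent still cannot tell how the agents outside its component are connected, and this has a smaller cost (proof in Appendix).

**Theorem 4 (Optimal exponent for symmetric repair).**

(i) *For every sufficiently large $n$ there is a $k$ such that, for $w=w_k$, every repair rule satisfies $L^{\rm sym}(f)=\Omega(n^{1/8})$.*

(ii) *For every $n$ and every nondecreasing concave $w$, there is a deterministic repair rule with $L^{\rm sym}(f)=O(n^{1/8}\log^3n)$. Under this rule, $f_i$ depends on the network only through the part within distance $3\lceil\log_2(8n)\rceil$ of $i$.*

Hence $O(\log n)$ rounds of exchanging neighbor lists achieve the same exponent as unlimited communication. We make no claim that the rule in (ii) can be computed efficiently.

## VI. Conclusions

We quantified the robustness of utility design to unanticipated communication failures for nondecreasing concave basis functions. Up to logarithmic factors, the worst-case loss is $n^{1/2}$ for the best fixed design with full-information PoA at least $1/2$. It is $n^{1/5}$ for the best fixed design overall, and $n^{1/8}$ for the best repair rule on symmetric networks. With one-way failures, repair does not improve on $n^{1/5}$.

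It remains to close the logarithmic gaps, and to decide whether a view of constant radius or a polynomial-time rule can attain the exponent $1/8$.

## APPENDIX

We first split (1) into two conditions on nonnegative functions $g_i$. Both are required for all disjoint $S,T\subseteq N$:
$$\sum_{i\in S}g_i(d_i(S))\le p\,w(|S|),\tag{P}$$
$$w(|S|+|T|)\le q\,w(|S|)+\sum_{i\in T}g_i(d_i(S)).\tag{Q}$$

**Lemma 1.** (i) *If $g_i=\lambda_if_i\ge0$, with $\lambda_i\ge 0$, satisfy (P) and (Q), then $\mu(f,\mathcal N)\le p+q$.*

(ii) *If $\mu(f,\mathcal N)\le\beta$, there are $\lambda_i>0$ with $1\le\lambda_if_i(0)\le\beta$ such that the positive parts $g_i=(\lambda_if_i)_+$ satisfy (P) and (Q) with $p=q=\beta$.*

**Proof:** For (i), add (P) for $S$ to (Q) for the pair $(S,T\setminus S)$. Since $w(|T|)\le w(|S\cup T|)$ and $g_i\ge0$, this gives (1).

For (ii), take multipliers satisfying (1). Choosing $T=\{i\in S:f_i(d_i(S))<0\}$ gives (P), and replacing $T$ by $S\cup T$ gives (Q). The pairs $(\emptyset,\{i\})$ and $(\{i\},\emptyset)$ give the bounds on $\lambda_if_i(0)$. ∎

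The design $f_i\equiv1$ has $p=n$ and $q=1$, so $\mu^*(\mathcal N)\le n+1$ always.

### Proof of Theorem 1

Given $\gamma\ge1$, say that agent $i$ is *deterred at $d$* if $f_i(d)<f_i(0)/(2\gamma)$. This notion is invariant under rescaling.

**Lemma 2.** *Let $w=w_k$.*

(a) *If $\mu(f,\mathcal N)\le\gamma$ and $|S|\le k/(2\gamma)$, then fewer than $k$ agents $i\notin S$ are deterred at $d_i(S)$.*

(b) *If $z$ agents $i$ of some set $S$ are not deterred at $d_i(S)$, then $\mu(f,\mathcal N)\ge z/(2\gamma k)$.*

**Proof:** Use the functions $g_i$ of Lemma 1(ii). In (a), a deterred agent has $g_i(d_i(S))<1/2$. For a set $T$ of $k$ such agents, (Q) would give $k<\gamma|S|+k/2\le k$. In (b), we may assume that $\mu(f,\mathcal N)$ is finite. Each of the $z$ agents then has $g_i(d_i(S))\ge1/(2\gamma)$, and (P) gives the claim. ∎

**Lemma 3.** *Let $n$ be sufficiently large, $\ln n\le k\le n$, $\nu\le n$ and $\tau=\lceil8\ln n\rceil$. There is a graph $G$ on $[\nu]$ in which*

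(a) *all degrees are at most $6n\ln n/k$;*

(b) *for every set $S$ with $1\le|S|\le k$, fewer than $|S|$ vertices outside $S$ have $\tau$ or more neighbors in $S$;*

(c) *every set $A$ with $|A|>36k$ spans at least $\tau|A|$ edges.*

**Proof:** Include each edge independently with probability $\ln n/k$. For a binomial variable $B$, the Chernoff bounds [11] give $\Pr[B\ge y]\le2^{-y}$ when $y\ge6\mathbb EB$, and $\Pr[B\le\mathbb EB/2]\le e^{-\mathbb EB/8}$. Thus (a) fails with probability at most $n\cdot n^{-4}$.

For $|S|=s\le k$, each outside vertex has $\tau$ or more neighbors in $S$ with probability at most $n^{-5}$, independently of the others. So (b) fails with probability at most $\sum_{s\ge1}n^{2s}n^{-5s}$.

A set of size $s>36k$ spans at least $18s\ln n\ge2\tau s$ edges in expectation. So (c) fails with probability at most $\sum_{s\ge1}n^sn^{-2s}$. The three probabilities sum to less than one. ∎

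**Lemma 4.** *Let $w=w_k$, and let $N$ be partitioned into possibly empty sets $X,Y,Z$ such that*

- *the agents of $X$ observe only along the edges of an induced subgraph of $G$ placed on $X$, and each of these edges is present in at least one direction;*
- *$|Y|\le3k$;*
- *$\mathcal N_i=Z$ for all $i\in Z$.*

*Then $\mu^*(\mathcal N)\le42$.*

**Proof:** Assign the mechanism $\mathbf 1[d<\tau]$ on $X$, the constant $1$ on $Y$, and $\mathbf 1[d<k]$ on $Z$.

Fix $S$, and let $A$ be the agents of $S\cap X$ that receive value $1$. If $A$ is nonempty, it spans fewer than $\tau|A|$ edges, so $|A|\le36k$. At most $3k$ agents of $S\cap Y$ and $k$ agents of $S\cap Z$ receive value $1$. Hence (P) holds with $p=40$.

If $|S|\ge k$, then (Q) holds with $q=1$. If $|S|<k$, at most $|S|$ agents outside $S$ receive value $0$ by Lemma 3(b), so (Q) holds with $q=2$. ∎

We now prove the theorem. For large $n$ we have $k\le4\sqrt{\gamma n\ln n}\le n/4$. Take $G$ with $\nu=n$. By the choice of $k$, its degrees are at most $k/(2\gamma)$.

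For any $d\le k/(2\gamma)$, apply Lemma 2(a) on $\mathcal K$ to a set of $d$ agents. It shows that fewer than $k+d\le2k$ agents are deterred at $d$.

Now place the agents on the vertices of $G$ uniformly at random. In expectation, at most $2k\le n/2$ agents are deterred at their own degree. Fix a placement with at most this many, and let $\mathcal N$ be the resulting symmetric network. Lemma 2(b) with $S=N$ gives $\mu(f,\mathcal N)\ge n/(4\gamma k)$, whereas $\mu^*(\mathcal N)\le42$ by Lemma 4. The bound on $k$ completes the proof. ∎

### Proof of Theorem 2

An optimal design need not be monotone. The next lemma replaces it by a monotone benchmark. Let $S_\theta$ denote a random subset that contains each element of $S$ independently with probability $\theta$.

**Lemma 5.** *Fix any network and let $\mu=\mu^*(\mathcal N)$. There are nonincreasing functions $b_i$ with values in $[0,1]$ and $b_i(0)=1$ such that the following hold for every $S$, with $s=|S|$.*

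**B.1** $\ \sum_{i\in S}b_i(d_i(S))\le4\mu\,w(s)$.

**B.2** *If $k\in[n]$, $T\subseteq N\setminus S$, $|T|\le k$ and $b_i(d_i(S))<\bar w(k)$ for all $i\in T$, then $\bar w(k)|T|\le4\mu\ell\,w(s)$.*

**B.3** *For any $e_i\in\{0,\dots,n-1\}$,*
$$\sum_{i\in S}b_i(e_i)\min\Big\{1,\frac{e_i+1}{d_i(S)+1}\Big\}\le32\mu\ell\,w(s).$$

**Proof:** Let $g_i$ be given by Lemma 1(ii) for an optimal design. Define $b_i(d)$ as the largest $\sigma\in[0,1]$ with
$$\sum_{j=1}^d\frac{(\sigma-g_i(j))_+}{j}\le\frac\sigma4.\tag{3}$$
The value $\sigma=0$ is always feasible. Clearly $b_i(0)=1$ and $b_i$ is nonincreasing.

*B.1.* Let $i\in S$, $d=d_i(S)$ and $\sigma=b_i(d)$. For $0\le j\le d$, the beta integral gives
$$\pi_j:=\int_0^1\Pr[i\in S_\theta,\ d_i(S_\theta)=j]\,d\theta=\frac{j+1}{(d+1)(d+2)}.$$
These numbers sum to $1/2$, and $\pi_j\le1/j$ for $j\ge1$. Since $g_i(0)\ge1\ge\sigma$, (3) gives $\sum_j\pi_jg_i(j)\ge\sigma/2-\sigma/4$. Now apply (P) to $S_\theta$, take expectations, and integrate over $\theta$. This gives $\frac14\sum_{i\in S}b_i(d_i(S))\le\mu w(s)$.

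*B.2.* Put $\sigma=\bar w(k)$. Every $T'\subseteq T$ has $\sigma|T'|\le w(|T'|)$. Apply (Q) to $S_\theta$ and the set $T'$ of agents in $T$ with $g_i(d_i(S_\theta))<\sigma$. Then
$$\sum_{i\in T}\big(\sigma-g_i(d_i(S_\theta))\big)_+\le\mu\,w(|S_\theta|).$$
Take expectations and integrate against $d\theta/\theta$ on $(0,1]$. Since $\int_0^1\Pr[\mathrm{Bin}(d,\theta)=j]\,d\theta/\theta=1/j$ for $1\le j\le d$, we get
$$\sum_{i\in T}\sum_{j=1}^{d_i(S)}\frac{(\sigma-g_i(j))_+}{j}\le\mu\sum_{j=1}^s\frac{w(j)}j\le\mu\ell\,w(s).$$
Each inner sum on the left exceeds $\sigma/4$, because $\sigma>b_i(d_i(S))$ violates (3).

*B.3.* Let $y_i\in[1/n,1]$ be the minimum in the statement. For $\theta\le y_i/2$, Markov's inequality gives $\Pr[d_i(S_\theta)\le e_i]\ge1/2$. For such $\theta$, agent $i$ contributes at least $\theta b_i(e_i)/2$ in expectation to the left side of B.1 for $S_\theta$.

Integrate against $d\theta/\theta$ on $[1/(4n),1/2]$. Agent $i$ contributes at least $\frac12b_i(e_i)\big(\frac{y_i}2-\frac1{4n}\big)\ge b_i(e_i)y_i/8$. The right side contributes at most $4\mu w(s)\ln(2n)\le4\mu\ell w(s)$. ∎

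We now prove the theorem. Write $s=|S|$ and $t=|T|$. The function $u$ is nonincreasing with values in $[0,1]$, and concavity gives
$$w(s+t)\le w(\gamma s)+(s+t-\gamma s)u(s)\le\gamma w(s)+t\,u(s).\tag{4}$$

**Complete network.** Use the multiplier $\gamma$, for which $u\le\gamma f^\gamma\le\gamma u$. Then (4) gives (Q) with $q=\gamma$. Also $s\,u(s-1)\le s(w(s)-w(s-1))\le w(s)$, which gives (P) with $p=\gamma$.

**Arbitrary network.** Let $\mu=\mu^*(\mathcal N)$, take $b_i$ from Lemma 5, and set
$$\lambda_i:=\max_{0\le e<n}\sqrt{b_i(e)\min\{e+1,\gamma^2\}}\ \ge1.$$
Let $e_i$ attain the maximum, and let $g_i=\lambda_if^\gamma$. Then, pointwise,
$$g_i\ge\min\{u,\sqrt{u\,b_i}\}\ge\min\{u,b_i\}.$$

*Condition (Q).* Let $t\ge1$, and let $T_0$ be the agents of $T$ with $b_i(d_i(S))<\bar w(t)$. By B.2, $\bar w(t)|T_0|\le4\mu\ell w(s)$. Every other agent of $T$ has
$$g_i(d_i(S))\ge\min\{u(s),\bar w(t)\}=\bar w(t)-(\bar w(t)-u(s))_+.$$
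By (4), $t(\bar w(t)-u(s))_+\le\gamma w(s)$. Hence
$$\sum_{i\in T}g_i(d_i(S))\ge w(t)-(\gamma+4\mu\ell)w(s).$$
By subadditivity, (Q) holds with $q=1+\gamma+4\mu\ell$.

*Condition (P).* For $i\in S$, let $j_i=d_i(S)+1$ and $z_i=b_i(e_i)\min\{1,(e_i+1)/j_i\}$. Put $D=32\mu\ell w(s)$. By B.3, $\sum_iz_i\le D$. By B.3 with all indices equal to zero, $\sum_i1/j_i\le D$.

If $j_i\le\gamma^2$, then $\lambda_i^2\le\gamma^2z_i$ and $f^\gamma(j_i-1)\le1/\sqrt{j_i}$. By Cauchy–Schwarz, these agents contribute at most
$$\gamma\sum_i\sqrt{z_i/j_i}\le\gamma D.$$

If $j_i>\gamma^2$, then $\lambda_i^2\le j_iz_i$ and $f^\gamma(j_i-1)\le\sqrt{u(j_i-1)}/\gamma$. Since $\gamma d\,u(d)\le w(\gamma d)\le w(n)$ and $j_i\ge2$, we have $j_iu(j_i-1)\le2w(n)/\gamma$. By Cauchy–Schwarz and $s\,w(n)\le n\,w(s)$, these agents contribute at most
$$\frac1\gamma\sqrt{D\cdot\frac{2s\,w(n)}\gamma}\le8\sqrt{\frac{\mu\ell n}{\gamma^3}}\;w(s).$$

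Lemma 1(i) now gives
$$\mu(f^\gamma,\mathcal N)\le1+\gamma+4\mu\ell+32\gamma\mu\ell+8\sqrt{\mu\ell n/\gamma^3}.$$
Dividing by $\mu\ge1$ proves the theorem. ∎

### Proof of Theorem 3

Let $\gamma=\frac15(n/\ln n)^{1/5}$, and take $k$ as in Theorem 1. Suppose that a repair rule has $L(f)\le\gamma/42$. Then $\mu(f,\mathcal N)\le\gamma$ on every network covered by Lemma 4.

Take $G$ with $\nu=\lfloor n/2\rfloor$. Given an injection $\pi:[\nu]\to N$, let agent $\pi(v)$ observe $\pi(v')$ whenever $v'<v$ is adjacent to $v$ in $G$. Let the remaining agents form a separate clique. Call this network $\mathcal N^\pi$. Let $\delta_v\le k/(2\gamma)$ be the number of smaller neighbors of $v$.

Fix $v$ and $\pi(1),\dots,\pi(v-1)$. If an unused agent is placed at $v$, its upstream network is determined, and hence so is its mechanism. We claim that fewer than $k$ unused agents would be deterred at $\delta_v$.

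Otherwise, let $Y$ consist of $k$ such agents, and build a network as follows. Keep the links among $X=\{\pi(1),\dots,\pi(v-1)\}$. Let every agent of $Y$ observe, besides itself, exactly the set $S$ of agents placed at the smaller neighbors of $v$. Put all other agents in a separate clique $Z$.

Each agent of $Y$ has the same upstream network as it would have at position $v$, so it is deterred at $\delta_v=d_i(S)$. This network is covered by Lemma 4, which contradicts Lemma 2(a). The claim follows.

For uniformly random $\pi$, agent $\pi(v)$ is therefore deterred at $\delta_v$ with probability at most $k/(n-\nu)\le1/2$. Fix $\pi$ for which at least $\nu/2$ of these agents are not deterred. Lemma 2(b) with $S=\pi([\nu])$ gives $\mu(f,\mathcal N^\pi)\ge\nu/(4\gamma k)$. Since $\mathcal N^\pi$ is also covered by Lemma 4,
$$n/3\le\nu\le4\gamma^2k\le16\gamma^{5/2}\sqrt{n\ln n}.$$
Thus $\gamma^5\ge n/(2304\ln n)$, contradicting $\gamma^5=n/(3125\ln n)$. ∎

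### Proof of Theorem 4

#### Part (i)

For a positive integer $R$, put $\gamma=42R$, $h=7\gamma R$ and $k=2\gamma h$. Take $R$ as large as possible subject to $n\ge3k^3/\gamma$. Since $k^3/\gamma=\Theta(R^8)$, we have $R=\Theta(n^{1/8})$. Suppose that $L^{\rm sym}(f)\le R$.

Let $H$ consist of $4\gamma$ disjoint cliques of size $h$, whose $2k$ agents we call *workers*, and of $h$ *hubs* adjacent to all other agents of $H$. Then $H$ is connected and $|H|\le3k$.

First, place $H$ on any agents and put the others in a separate clique. Lemma 4 with $X=\emptyset$ and $Y=H$ gives $\mu^*\le42$, so $\mu(f,\mathcal N)\le\gamma$. Apply Lemma 2(a) to a set of $h-1$ hubs. It shows that at least $k$ workers are not deterred at $h-1$. The mechanisms depend only on the labelled component, so this remains true in every network having this copy of $H$ as a component.

Second, let $\mathcal N$ consist of $c=\lfloor n/|H|\rfloor\ge k^2/\gamma$ copies of $H$ and a clique of leftover agents. Let $S$ be the set of all workers. Each worker has $d_i(S)=h-1$, so Lemma 2(b) gives
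$$\mu(f,\mathcal N)\ge\frac{ck}{2\gamma k}=\frac c{2\gamma}.$$

On the other hand, the mechanism $\mathbf 1[d=0]$ satisfies (Q) with $q=k$. The agents of a set that receive value $1$ form an independent set, and so number at most $4\gamma c+1\le5\gamma c$. Hence (P) holds with $p=5\gamma c/k\ge1$. Therefore
$$\mu^*(\mathcal N)\le k+5\gamma c/k\le6\gamma c/k=3c/h.$$
The loss is at least $h/(6\gamma)>R$, a contradiction. ∎

#### Part (ii)

The rule prepares a mechanism for each possible order of magnitude of $\mu^*$ and adds these mechanisms with suitable weights. The multiplier in (1) then selects the relevant one.

Put $\rho=n^{1/8}$. Let $\mathcal D$ be the set of powers of two in $[1,n]$, and let $\mathcal M$ be the set of powers of two in $[1,64n\ell]$. For $q\ge1$, let $x(k,q)$ be the least $x$ with $w(x)=w(k)/q$. It is nonincreasing in $q$, and
$$w(k)/q\le x(k,q)\le k/q.\tag{5}$$
For $m',m\in\mathcal M$, define
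$$r(m',m):=\max\left\{1,\ \max_{k\in\mathcal D}\min\Big\{\frac{x(k,\rho m')}{x(k,m)},\ \frac{w(k)}{\rho m'},\ \frac n{km}\Big\}\right\}.\tag{6}$$
This quantity will bound the cost of guessing $m'$ when $m$ is correct. It does not depend on the network.

**Step 1: The weights.**

**Lemma 6.** *There are numbers $\Lambda(m)>0$ with $\Lambda(m)\,r(m',m)\le\rho\,\Lambda(m')$ for all $m',m\in\mathcal M$.*

**Proof:** We establish three facts.

(a) If $r(m',m)>1$, then $m>\rho m'$. This follows from the first term in (6).

(b) We always have $r(m',m)\le\rho^2$, and $r(m',m)\le\rho$ when $m'\ge\rho^2$. Indeed, by (5), the product of the three terms in (6) is at most $n/(\rho m')^2=\rho^6/m'^2$.

(c) For any $m_0,m_1,m_2$, the values $r_1=r(m_0,m_1)$ and $r_2=r(m_1,m_2)$ satisfy $r_1r_2\le\rho^3$.

To prove (c), we may assume $r_1,r_2>\rho$ by (b). Then $m_1>\rho$ and $m_2>\rho m_1$ by (a). Let $k_1,k_2$ attain the respective maxima in (6), and put $x=x(k_1,\rho m_0)$ and $y=n/(\rho^2m_1)$. The first term of (6) and the bound (5) give
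$$x\ge\frac{r_1w(k_1)}{m_1}\ge\frac{r_1\rho\,w(x)}{m_1},\qquad\text{so}\qquad\bar w(x)\le\frac{m_1}{\rho r_1}.$$
The third term gives $x\le k_1/\rho\le n/(\rho r_1m_1)\le y$ and $k_2\le n/(r_2m_2)\le y$. The second term then gives
$$r_2\rho m_1\le w(k_2)\le w(y)\le y\,\bar w(x)\le\frac n{\rho^3r_1}.$$
Thus $r_1r_2\le\rho^4/m_1\le\rho^3$, proving (c).

Now consider a closed walk in $\mathcal M$. By (a), it contains a step with $r=1$. Cut the walk after every such step. Each piece consists of $j\ge0$ steps with $r>1$, followed by one step with $r=1$. By (a), the third and later steps of a piece start above $\rho^2$. By (b) and (c), the product of $r$ along the piece is at most $\rho^{j+1}$.

Hence the product of $\rho/r$ along every closed walk is at least one. Let $\Lambda(m)$ be the minimum of this product over all walks ending at $m$, including the empty walk. The minimum is attained on a simple path, so it is positive. Appending the step $(m',m)$ to a best walk ending at $m'$ gives the required inequality. ∎

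**Step 2: Threshold mechanisms.** Fix a symmetric network. For $I\subseteq N$ and thresholds $\tau=(\tau_i)_{i\in I}$ in $\{1,2,\dots,\infty\}$, let
$$\Gamma_\tau(S):=\{i\in I:d_i(S)\ge\tau_i\}.$$
Call $A\subseteq I$ *$\tau$-sparse* if $A\cap\Gamma_\tau(A)=\emptyset$, and let $\alpha(\tau)$ be the largest size of such a set. Call $\tau$ *$(k,x)$-admissible* if
$$\min\{k,|\Gamma_\tau(S)|\}\le k|S|/x\qquad\text{for all }S\subseteq N.$$
Infinite thresholds are always admissible. Let $A(k,x)$ be the least $\alpha(\tau)$ over $(k,x)$-admissible thresholds on $I=N$.

For every positive integer $M$,
$$\alpha(M\tau)\le M\alpha(\tau).\tag{7}$$
This follows from Lovász's partition argument [12]. Split an $M\tau$-sparse set $A$ into $M$ parts so as to minimize the number of edges inside parts. Each $i$ then has at most $d_i(A)/M<\tau_i$ neighbors in its own part, so every part is $\tau$-sparse.

Let $\mu=\mu^*(\mathcal N)$. Since $\mu\le n+1$, there is an $m\in\mathcal M$ with $16\mu\ell\le m<32\mu\ell$. Fix this $m$.

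**Lemma 7.** *For all $k\in\mathcal D$, $m'\in\mathcal M$ and $s\ge0$,*
$$\bar w(k)\min\{s,A(k,x(k,\rho m'))\}\le3m\,r(m',m)\,w(s).$$

**Proof:** Put $x=x(k,\rho m')$, $A=A(k,x)$ and $\phi(y)=\bar w(k)\,y/w(y)$. The function $\phi$ is nondecreasing and subadditive, and $\phi(k)=1$. It suffices to prove $\phi(A)\le3m\,r(m',m)$. We give one bound for each term of (6).

*Third term.* Since $A\le n$, we have $\phi(A)\le n/k=m\cdot n/(km)$.

*Second term.* The constant threshold $\lceil x\rceil$ is admissible, because $\Gamma(S)=\emptyset$ when $|S|<x$. Let $\alpha_0$ be the independence number. Then (7) gives $A\le\lceil x\rceil\alpha_0$, and B.1 gives $\alpha_0\le4\mu w(\alpha_0)$. Since $x\le k$,
$$\phi(A)\le4\mu\bar w(k)(1+x)\le m(1+w(x))=m\Big(1+\frac{w(k)}{\rho m'}\Big).$$

*First term.* Put $x^*=x(k,m)$. Let $\tau_i$ be the least $d$ with $b_i(d)<\bar w(k)$, or $\infty$ if there is none. Applying B.1 to a largest $\tau$-sparse set gives $\phi(\alpha(\tau))\le4\mu$.

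Suppose $|S|\le2x^*$. Then $w(|S|)\le2w(k)/m$, so B.2 gives $|\Gamma_\tau(S)\setminus S|\le k/2$. Also $|S|\le k/2$ by (5). Hence $|\Gamma_\tau(S)|\le k$.

Let $S_0$ maximize $|\Gamma_\tau(S)|-k|S|/x^*$ subject to $|S|\le2x^*$. The maximum is nonnegative, so $|S_0|\le x^*$. For $|S|\le x^*$, maximality gives
$$|\Gamma_\tau(S)\setminus\Gamma_\tau(S_0)|\le|\Gamma_\tau(S\cup S_0)|-|\Gamma_\tau(S_0)|\le k|S|/x^*.$$
Obtain $\tau'$ from $\tau$ by setting the thresholds on $\Gamma_\tau(S_0)$ to $\infty$. Then $\tau'$ is $(k,x^*)$-admissible. Further, $\alpha(\tau')\le k+\alpha(\tau)$, so $\phi(\alpha(\tau'))\le1+4\mu\le m$.

Let $M=\lceil2x/x^*\rceil$. Given any $S$, take $T\subseteq\Gamma_{M\tau'}(S)$ with $|T|\le k$. A binomial variable with integer mean is at least its mean with probability at least $1/2$ [13]. So each $i\in T$ belongs to $\Gamma_{\tau'}(S_{1/M})$ with probability at least $1/2$. Admissibility of $\tau'$ gives
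$$|T|/2\le k|S|/(Mx^*),$$
and hence $M\tau'$ is $(k,x)$-admissible. By (7), $\phi(A)\le Mm\le m(1+2x/x^*)$.

Together, the three bounds give $\phi(A)\le m(1+2r(m',m))\le3m\,r(m',m)$. ∎

**Step 3: Localization.** We use a variant of the decomposition of Linial and Saks [14]. Let $B=\lceil\log_2(8n)\rceil$. Each agent $v$ independently draws an integer $Z_v\ge0$ with $\Pr[Z_v\ge j]=2^{-j}$, and sets $R_v=\min\{Z_v,B\}$.

The *leader* of $i$ is the largest $v$ with $\mathrm{dist}(i,v)\le R_v$. Agent $i$ is *clustered* if its leader $v$ satisfies $\mathrm{dist}(i,v)\le R_v-2$. A *cluster* consists of all clustered agents with the same leader.

Without the truncation at $B$, memorylessness shows that $i$ is clustered with probability $1/4$. The truncation changes some radius with probability at most $1/8$. Hence every agent is clustered with probability at least $1/8$.

If two clustered agents are within distance two, each is within the radius of the other's leader, so their leaders coincide. Distinct clusters therefore have disjoint closed neighborhoods.

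For each $k$ and $m'$, put $x=x(k,\rho m')$. Let every cluster choose $(k,x)$-admissible thresholds on its own agents that minimize $\alpha$, with ties broken lexicographically. Let $\tau^{k,m'}$ be the combined thresholds on all clustered agents. They have two properties:

- They are $(k,x)$-admissible. Indeed, we may add the inequalities of the clusters, each applied to the part of $S$ in that cluster's closed neighborhood.
- They satisfy $\alpha(\tau^{k,m'})\le A(k,x)$. Indeed, the restriction of globally optimal thresholds is admissible for each cluster, and $\alpha$ is additive over nonadjacent clusters.

Define the repair rule by
$$\eta_i^{k,m'}(d):=\Pr\big[d<\tau_i^{k,m'}\mid i\text{ is clustered}\big],\qquad f_i(d):=\sum_{m'\in\mathcal M}\frac1{\Lambda(m')}\sum_{k\in\mathcal D}\bar w(k)\,\eta_i^{k,m'}(d).$$
The randomness is averaged out, so the rule is deterministic. The cluster of $i$ and its neighbors lie within distance $2B$ of $i$, and membership is decided within a further distance $B$. Thus $f_i$ depends only on the network within distance $3B$ of $i$.

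**Step 4: The guarantee.** Use the multiplier $2\Lambda(m)$ for every agent, so that $g_i=2\Lambda(m)f_i$. Write $s=|S|$ and $t=|T|$.

For (Q), let $t\ge1$. Choose $k\in\mathcal D$ with $k\le t<2k$, and choose $T'\subseteq T$ of size $k$. Put $x=x(k,\rho m)$. By admissibility and concavity,
$$\bar w(k)\sum_{i\in T'}\big(1-\eta_i^{k,m}(d_i(S))\big)\le8w(k)\min\{1,s/x\}=8\rho m\,w(x)\min\{1,s/x\}\le8\rho m\,w(s).$$
Since $g_i\ge2\bar w(k)\eta_i^{k,m}$ and $2w(k)\ge w(t)$, we obtain
$$\sum_{i\in T}g_i(d_i(S))\ge w(t)-16\rho m\,w(s).$$
Thus (Q) holds with $q=1+16\rho m$.

For (P), note that the clustered agents $i\in S$ with $d_i(S)<\tau_i^{k,m'}$ form a $\tau^{k,m'}$-sparse set. Hence
$$\sum_{i\in S}\eta_i^{k,m'}(d_i(S))\le8\min\{s,A(k,x(k,\rho m'))\}.$$
By Lemmas 7 and 6,
$$\sum_{i\in S}g_i(d_i(S))\le48\,m\,|\mathcal D|\,w(s)\sum_{m'\in\mathcal M}\frac{\Lambda(m)\,r(m',m)}{\Lambda(m')}\le48\,|\mathcal D|\,|\mathcal M|\,\rho m\,w(s).$$
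Both $|\mathcal D|$ and $|\mathcal M|$ are $O(\ell)$, and $m<32\mu\ell$. Lemma 1(i) therefore gives $\mu(f,\mathcal N)=O(\rho\ell^3)\,\mu^*(\mathcal N)$. ∎
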